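# Nested Weak Separability in High Dimensions: The Minimax Rate and the Limits of Feasible Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is *nested weakly separable* if it is built from its $d$ regressors along a tree, by unknown monotone aggregators of at most $k$ arguments each. Standard risk bounds for compositions require smooth components and generally grow exponentially with the depth of the tree. I show that monotonicity removes both limitations. For a bounded dependent variable and independent uniform regressors, the minimax $L_1$ risk is of exact order

$$\min\Big\{1,\ \big(d^{(k+3)/2}/n\big)^{1/(k+2)}\Big\}$$

for all $n$ and all $d\ge k+2$, with constants depending only on $k$. The tree may be unknown and of any depth, and the aggregators may be discontinuous. The estimator attaining this rate uses exhaustive search.

I also obtain (i) the exact order of the metric entropy of the model, (ii) for uniform regressors and a known tree of logarithmic depth, a linear-time estimator with the optimal rate in $n$ and polynomial dependence on $d$, (iii) a proof that polynomially many statistical queries cannot achieve accuracy $1/(40d)$, either on a known chain or on an unknown tree of logarithmic depth, and (iv) a polynomial risk bound for Lipschitz regression functions that need not be monotone in the regressors, under bounded dependence between groups of regressors.

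## 1 Introduction

Weak separability says that a group of variables affects an outcome only through a scalar index, and that the outcome is monotone in that index. Applied repeatedly, it produces the nested structures of Leontief (1947) and the utility trees of Strotz (1957).

Pinkse (1999) showed that one level of weak separability reduces the effective dimension of a nonparametric regression. In his section 9.1 he suggested that a suitably nested function could be estimated at a bivariate rate, however many regressors it has. He also expected the approximation errors of successive levels to compound, which would make that rate irrelevant at realistic sample sizes. Whether nesting removes the curse of dimensionality therefore depends on how the required sample size grows with the number of regressors.

For smooth components and a fixed architecture, the exponent of $n$ is now well understood. See Horowitz and Mammen (2007), Baraud and Birgé (2014), Schmidt-Hieber (2020) and Kohler and Langer (2021). Compounding remains a problem in this theory, because an error made at one level is multiplied by a Lipschitz constant at every later level. The approximation bounds of Bachmayr, Nouy and Schneider (2021) and of Nagler and Langer (2026) make the resulting exponential dependence on depth explicit. A tree on $d$ regressors can have depth $d-1$.

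In this paper I use monotonicity in place of smoothness, and determine the minimax risk in $n$ and $d$ jointly. With bivariate monotone aggregators, a bounded dependent variable and uniform regressors, a small mean absolute error $\varepsilon$ can be guaranteed if and only if $n$ is at least of order

$$d^{5/2}\varepsilon^{-4}.$$

The bivariate rate thus holds at every depth, and in the worst case knowing the tree is worth only a constant factor. By comparison, the class of all bounded monotone functions of $d$ variables has $L_1$ entropy of order $\varepsilon^{-d}$ (Gao and Wellner, 2007).

Depth does matter for computation. A recursive version of Pinkse's method has polynomial guarantees on known trees of logarithmic depth. On a chain, no method that uses the data only through polynomially many averages of inverse-polynomial precision has such guarantees.

The closest earlier idea that I know comes from complexity theory. Meka and Zuckerman (2013) approximate a monotone branching program of length $d$ by one with $O(d/\varepsilon)$ states per layer, using the fact that rounding errors add. Gopalan, Klivans and Meka (2010) extend this to certain dependent inputs. I use the same principle. Applied directly, it gives a factor $d^{k+1}$ in the entropy, which is too large. The sharp exponent requires a different approximation, and a lower bound in which errors at different levels fail to cancel.

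Section 2 defines the model and section 3 normalizes its indices. Section 4 describes two estimators. The entropy and minimax theorems are in section 5, and computation is the subject of section 6. Section 7 relaxes the assumptions and section 8 lists what remains open. Proofs are collected in Appendix A.

## 2 Nested Weak Separability

Fix $k\ge2$. A *tree* is obtained by splitting the *root* $\{1,\dots,d\}$ into between $2$ and $k$ *children*, and splitting these in turn until only singletons, the *leaves*, remain. For a node $v$, write $x_v$ for the regressors in $v$ and $x_{-v}$ for the others. The depth of a node is its distance from the root, and $D$ is the greatest depth.

**Definition 1** *A function $a:[0,1]^d\to[0,1]$ is nested weakly separable on a tree if $a=g_{\rm root}$, where $g_{\{j\}}(x_j)=x_j$ at the leaves and*

$$g_v(x_v)=m_v\{g_{c_1}(x_{c_1}),\dots,g_{c_q}(x_{c_q})\}$$

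*at a node $v$ with children $c_1,\dots,c_q$. Each aggregator $m_v:\mathbb R^q\to\mathbb R$ is Borel measurable and monotone in each argument, in a direction that does not depend on the other arguments. The class of all such functions, over all trees, is $\mathcal A_{d,k}$.*

Nested CES and Leontief technologies are examples, as are generalized additive models with monotone link and components. Deep trees arise when a stock accumulates. If skill after $t$ periods is $m_t(\text{previous skill},x_t)$, where $x_t$ is an educational input, then expected final earnings are separable on the *chain* whose nonleaf nodes are $\{1,\dots,t\}$.

Monotonicity is essential. Without it an index could record the digits of all its regressors, and the definition would impose no restriction.

Throughout, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on the unit cube, and $\|f\|_P=E|f(X)|$ for the regressor vector $X$. Positive constants $c,C$ depend only on $k$. I write $[K]=\{1,\dots,K\}$, and $i_K(y)=\max\{1,\lceil Ky\rceil\}$ for the cell of $y\in[0,1]$ in a grid of $K$ equal cells.

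## 3 Identification

A monotone transformation of an index can be undone by the next aggregator, so the indices need a normalization. Following Pinkse (1999), I use marginal integration (Linton and Nielsen, 1995) and set

$$G_v(x_v)=\int a(x_v,x_{-v})\,dx_{-v}.$$

Thus $G_{\rm root}=a$. Let $\sigma_v^2$ be the variance of $G_v$ under Lebesgue measure.

**Theorem 1** *Let $a$ be nested weakly separable, let $v\subsetneq u$ be nodes of its tree, and let $z,z'$ be values of $x_v$.*

*(i) If $G_v(z)<G_v(z')$, then $G_u(z,w)\le G_u(z',w)$ for every value $w$ of $x_{u\setminus v}$.*

*(ii) $\int|G_u(z,w)-G_u(z',w)|\,dw=|G_v(z)-G_v(z')|$.*

*(iii) $\sum\sigma_v^2\le1/4$ over any collection of disjoint nodes.*

The theorem is elementary, but it explains the choice of $L_1$ loss. By (ii), a change in a normalized index reaches the root with the same average absolute size, whatever the number of intervening levels. By (iii), most indices in a large disjoint collection vary little.

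## 4 Estimation Method

Both estimators replace each index by a label taking finitely many values.

For the first, call one largest child of each nonleaf node *heavy* and the other children *light*. The root counts as heavy. Given $\varepsilon\in(0,1]$, put

$$K=\lceil d/\varepsilon\rceil,\qquad L=\lceil\sqrt d/\varepsilon\rceil .$$

Heavy nodes have labels in $[K]$ and light nodes have labels in $[2L]$. The label of leaf $j$ is a monotone function of $i_K(x_j)$. The label of any other node is a nondecreasing function, or *table*, of its children's labels. The output is the root label divided by $K$. Let $\mathcal F_\varepsilon$ be the finite set of functions obtained from all trees and tables.

For a finite class $\mathcal F$, define the minimum distance estimator in the manner of Yatracos (1985),

$$\hat a\in\arg\min_{f\in\mathcal F}\ \max_{f',f''\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}\,\mathrm{sign}\{f'(X_i)-f''(X_i)\}\Big|. \tag{1}$$

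The second estimator, $\hat a_R$, is recursive and requires the tree. Split the data into $D$ subsamples of size $n'=\lfloor n/D\rfloor$, one for each depth $0,\dots,D-1$, and put $K=\lceil (n')^{1/(k+2)}\rceil$. Give leaf $j$ the label $i_K(x_j)$ and work upwards.

At a nonleaf node $v$, use the subsample for its depth. Let $\hat G_v(x_v)$ be the average of $Y_i$ over the observations whose labels at the children of $v$ agree with those of $x$, or zero if there are none. Give $v$ the label $i_K(\hat G_v)$. Finally, set $\hat a_R=\hat G_{\rm root}$.

## 5 Main Results

### 5.1 The Size of the Model

Let $\mathcal N(\varepsilon)$ be the smallest number of $\|\cdot\|_1$-balls of radius $\varepsilon$ that cover $\mathcal A_{d,k}$.

**Theorem 2** *There is an $\varepsilon_0>0$, depending only on $k$, such that for $d\ge k+2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,d^{(k+3)/2}\varepsilon^{-k}\le\log\mathcal N(\varepsilon)\le C\,d^{(k+3)/2}\varepsilon^{-k}.$$

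The upper bound counts $d$ tables, each with about $(d/\varepsilon)(\sqrt d/\varepsilon)^{k-1}$ entries. Light nodes need fewer labels because their standard deviations sum to $O(\sqrt d)$ in every tree.

The lower bound is harder, because unrelated perturbations of $d$ aggregators tend to cancel. I place random rounding steps between the perturbed aggregators. These turn frequent small discrepancies into rare large ones, which seldom overlap and therefore add in $L_1$. Coarse roundings are used sparingly, so that together they contribute little variance.

### 5.2 The Minimax Rate

**Assumption A** *The pairs $(X_i,Y_i)\in[0,1]^d\times[0,1]$, $i=1,\dots,n$, are i.i.d., and $E(Y_i|X_i=x)=a(x)$.*

**Assumption B** *$X_i$ has a density bounded above by $\Lambda$.*

**Assumption C** *$X_i$ is uniform on $[0,1]^d$.*

Assumption A includes binary choice and allows heteroskedasticity. Under Assumption B the density may be unknown and discontinuous, and may vanish on part of the cube. For dependent regressors $\Lambda$ can grow quickly with $d$, and section 7 offers an alternative. Assumption C is the case $\Lambda=1$. After a change of scale it covers independent regressors with known continuous distributions.

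**Theorem 3** *Let $d\ge k+2$ and $n\ge1$.*

*(i) Let $\hat a$ be the estimator (1) over $\mathcal F_\varepsilon$, where $\varepsilon=\min[1,\{d^{(k+3)/2}/(\Lambda^2n)\}^{1/(k+2)}]$. Under Assumptions A and B, for every $a\in\mathcal A_{d,k}$,*

$$E\|\hat a-a\|_P\le C\min\Big\{1,\Big(\frac{\Lambda^kd^{(k+3)/2}}{n}\Big)^{1/(k+2)}\Big\}.$$

*(ii) Under Assumptions A and C with binary $Y_i$, every estimator $\tilde a$ satisfies*

$$\sup_{a\in\mathcal A_{d,k}}E\|\tilde a-a\|_1\ge c\min\Big\{1,\Big(\frac{d^{(k+3)/2}}{n}\Big)^{1/(k+2)}\Big\}.$$

*This remains true when the supremum is restricted to one suitably chosen tree.*

Three consequences follow. First, under Assumption C uniformly consistent estimation is possible exactly when $d=o(n^{2/(k+3)})$. For binary trees the condition is $d=o(n^{2/5})$. The same threshold applies to squared error, since $\|f\|_1^2\le\|f\|_2^2\le\|f\|_1$ when $|f|\le1$.

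Second, the exponent of $n$ is that of a single $k$-variate monotone regression under $L_1$ loss. Composing discontinuous aggregators does not worsen it.

Third, $\Lambda$ need not be known. If $\varepsilon$ is chosen as though $\Lambda=1$, the proof gives the same bound with the factor $\Lambda$ in place of $\Lambda^{k/(k+2)}$.

## 6 Computation

Computing (1) involves a search over exponentially many functions. The recursive estimator only forms cell averages.

**Theorem 4** *Let Assumptions A and C hold, and let $a$ be nested weakly separable on a known tree of depth $D\le n$. Then $\hat a_R$ can be constructed in at most $Cdn$ operations, and*

$$E\|\hat a_R-a\|_1\le C\,d\,2^D\,(D/n)^{1/(k+2)}.$$

When $D=O(\log d)$ the bound is polynomial in $d$. The factor two per level does not come from the slopes of the aggregators. It arises because an error in one index both misplaces the evaluation point and contaminates the cell averages at the next level.

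To see whether a better algorithm could be polynomial at every depth, I use the model of Kearns (1998). A *statistical query estimator* adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each it receives some number within a *tolerance* $\tau$ of $E\phi(X,Y)$. It may randomize, and its other computations are unrestricted.

The recursive estimator has such a version. For any $K$, it uses at most $2dK^k$ queries and has error at most $d2^D(k/K+4K^k\tau)$. On a known tree of logarithmic depth, any inverse-polynomial accuracy therefore requires only polynomially many queries of inverse-polynomial tolerance.

**Theorem 5** *Let $k=2$, let $X$ be uniform and let $Y$ be binary. Consider either of the following classes:*

*(i) nested weakly separable functions on the known chain, with real analytic nondecreasing aggregators;*

*(ii) nested weakly separable functions on an unknown tree of depth at most $\lceil\log_2d\rceil+1$.*

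*For every integer $p\ge1$ and all sufficiently large $d$, the following holds. For any statistical query estimator $\tilde a$ making at most $d^p$ queries of tolerance $d^{-p}$, there are a function $a$ in the class and valid answers for which $\|\tilde a-a\|_1\ge1/(40d)$ with probability at least $1/2$.*

By Theorem 3, $O(d^{13/2})$ observations suffice for this accuracy. The obstacle in Theorem 5 is thus computational.

Part (ii) is a version of the familiar parity argument (Blum et al., 1994). Part (i) needs a new construction, because the tree is known and monotonicity makes the effect of each regressor visible in its marginal regression. A hidden disturbance starts out exponentially small and grows along the chain. At every stage the disturbance accumulated so far conceals the next, slightly larger, contribution. By contrast, Schapire (1994) learns probabilistic read-once formulas, whose aggregators have a simple parametric form, in polynomial time at any depth under product distributions.

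## 7 Extensions

Pinkse's definition requires monotonicity in the index but not in the individual regressors. A polynomial bound survives in that generality if $a$ itself is Lipschitz. The bound on the joint density can also be replaced by a condition on one group of regressors at a time.

**Assumption D** *The function $a$ satisfies Definition 1, except that aggregators need not be monotone in arguments that are leaves. Moreover, $|a(x)-a(x')|\le\Gamma\sum_j|x_j-x_j'|$.*

**Assumption E** *For every nonleaf node $v$ of the tree of $a$, the law of $X$ is at most $\Lambda\ge1$ times the product of the laws of $X_v$ and $X_{-v}$.*

Assumption D places no smoothness condition on the aggregators. On the chain, Assumption E holds for Markov regressors whenever the law of each adjacent pair is at most $\Lambda$ times the product of its marginals. In that case $\Lambda$ need not grow with $d$.

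**Theorem 6** *Under Assumptions A, D and E, there is an estimator of the form (1), using neither the tree nor the law of $X$ beyond the constant $\Lambda$, for which*

$$E\|\hat a-a\|_P\le C\Big\{\frac{(\Lambda+\Gamma)^kd^{k+1}\log(2n)}{n}\Big\}^{1/(k+2)}.$$

The proof adapts the rounding argument of Meka and Zuckerman (2013) to trees. I do not claim that this power of $d$ is sharp.

## 8 Conclusions

For a bounded dependent variable and uniform regressors, nested weak separability with monotone aggregators reduces the worst-case sample size for $L_1$ accuracy $\varepsilon$ to the order $d^{(k+3)/2}\varepsilon^{-(k+2)}$. This requires no smoothness, no bound on depth and no knowledge of the tree. Depth is nevertheless an obstacle for statistical query methods.

Several questions remain open. Theorem 5 does not cover all polynomial-time algorithms, and it does not locate the depth at which the difficulty begins. The recursive estimator is not shown to have the optimal dependence on $d$, and I have analyzed it only for uniform regressors.

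## A Proofs

The oscillations of a monotone function $\varphi:[0,1]\to[0,1]$ over the $K$ grid cells sum to at most one. In particular,

$$\int_0^1|\varphi\{i_K(y)/K\}-\varphi(y)|\,dy\le1/K. \tag{2}$$

**Proof of Theorem 1**

Composing the aggregators above $v$ shows that $a$ is monotone in $g_v$, in a direction independent of $x_{-v}$. Hence $a(z',\cdot)-a(z,\cdot)$ does not change sign. Neither does its partial integral $G_u(z',\cdot)-G_u(z,\cdot)$, whose integral is $G_v(z')-G_v(z)$. This gives (i) and (ii).

For disjoint nodes, the centered $G_v$ are projections of $a-\int a$ onto mutually orthogonal subspaces. The variance of $a$ is at most $1/4$, so (iii) follows. □

**Lemma 1** *Let $G$ have variance $\sigma^2$ and let $L\ge2$. There is a partition of $\mathbb R$ into $2L$ intervals such that $E|G-G'|\le8\sigma/L$, where $G,G'$ are conditionally i.i.d. given the interval containing $G$.*

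*Proof:* The case $\sigma=0$ is trivial, so normalize to mean zero and variance one. Use the breakpoints $\pm t_i$, where $t_i=i/(L-i)$ for $0\le i\le L-1$. For $i\le L-2$,

$$t_{i+1}-t_i=\frac{L}{(L-i)(L-i-1)}\le\frac{2(1+t_i)^2}{L}.$$

On a bounded interval, therefore, $|G-G'|\le2(1+|G|)^2/L$. On an unbounded interval, the conditional mean of $|G-G'|$ is at most that of $2|G|$. There $2|G|\le2(1+|G|)^2/L$, because $1+|G|\ge L$. Finally, $E(1+|G|)^2\le4$. □

**Lemma 2** *For $\varepsilon\in(0,1]$, $\log|\mathcal F_\varepsilon|\le Cd^{(k+3)/2}\varepsilon^{-k}$. Every $a\in\mathcal A_{d,k}$ is within $16\varepsilon$ of a member of $\mathcal F_\varepsilon$ in $\|\cdot\|_1$.*

*Proof:* A tree has fewer than $2d$ nodes, so there are at most $(4d)^{2d}$ trees with designated heavy children. There are at most $2^{K+K'}$ nondecreasing maps from $[K]$ to $[K']$. A table consists of one such map, in the label of the heavy child, for each of at most $(2L)^{k-1}$ combinations of light labels. A leaf requires one map and a direction. Since $L\le K$, it follows that $\log|\mathcal F_\varepsilon|\le CdKL^{k-1}$. This is the first claim.

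*Labels.* Replace each $x_j$ by $i_K(x_j)/K$. Applying (2) one coordinate at a time shows that this changes $a$ by at most $d/K\le\varepsilon$. The new function is nested weakly separable on the same tree. Call it $a$ again, and define $G_v$ and $\sigma_v$ from it.

For heavy $v$, let $q_v=i_K(G_v)$. For light $v$, let $q_v$ be the number, counted from the left, of the interval of Lemma 1 that contains $G_v$. Every attained value of $q_v$ has positive probability, because $a$ is constant on grid cells. Let

$$\gamma_v=E|G_v(Z)-G_v(Z')|,$$

where $Z,Z'$ are uniform and conditionally i.i.d. given $q_v$. Then $\gamma_v\le1/K$ for heavy nodes and $\gamma_v\le8\sigma_v/L$ for light nodes.

A light node has at most half as many elements as its parent, as in the heavy-path decomposition of Sleator and Tarjan (1983). Hence the light nodes with $2^j\le|v|<2^{j+1}$ are disjoint, and there are at most $d2^{-j}$ of them. Theorem 1(iii) and the Cauchy–Schwarz inequality give

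$$\sum_{v\text{ light}}\sigma_v\le\frac12\sum_{j\ge0}\sqrt{d2^{-j}}\le\frac74\sqrt d. \tag{3}$$

*Tables.* For each nonroot node $v$ and attained label $b$, independently draw a representative $Z_{v,b}$ uniformly from $\{q_v=b\}$. Give leaf $j$ the label $q_{\{j\}}(x_j)$, which is a monotone function of $i_K(x_j)$. At any other node $v$, use the table

$$(b_c)_c\mapsto q_v\{(Z_{c,b_c})_c\},$$

where $c$ ranges over the children of $v$. By Theorem 1(i), this is nondecreasing on tuples of attained labels. Extend it to any other tuple by taking the maximum over the tuples of attained labels below it, or $1$ if there are none. This defines a random $f\in\mathcal F_\varepsilon$.

*Error.* Start from a uniform vector $X$ independent of the representatives. Visit the nonroot nodes, children before parents. On visiting $v$, replace the current block $z$ of coordinates in $v$ by $Z_{v,q_v(z)}$.

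Before this visit, the current vector is independent of the representatives at $v$. If the vector is uniform, the visit resamples its $v$-block from the conditional law given $q_v$, and so leaves it uniform. By induction the vector is uniform at every stage, and the pair of old and new $v$-blocks is independent of the other coordinates. Theorem 1(ii) shows that the expected absolute change in $a$ at this visit is $\gamma_v$.

By construction, $q_{\rm root}$ evaluated at the final vector equals $Kf(X)$. The value of $a$ there is thus within $1/K$ of $f(X)$. There are at most $d-1$ nonroot heavy nodes, so (3) gives

$$E\|f-a\|_1\le d/K+14\sqrt d/L\le15\varepsilon.$$

Some realization of $f$ satisfies this bound. Adding the initial discretization error completes the proof. □

**Lemma 3** *Let $T=8^\ell$, with $\ell\ge0$ an integer and $1+(k+1)T\le d$. For every integer $K\ge T$ there is a finite family $\{a_\theta:\theta\in\Theta\}$ of $[1/4,3/4]$-valued functions, nested weakly separable on a tree that does not depend on $\theta$ or $K$, such that*

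$$\log|\Theta|\ge\tfrac1{16}T^{(k+3)/2}(K/T)^k$$

*and, for distinct $\theta,\theta'\in\Theta$,*

$$\|a_\theta-a_{\theta'}\|_1\ge cT/K,\qquad\|a_\theta-a_{\theta'}\|_2\le CT/K.$$

*Proof:* *Construction.* Put $L=2\lceil K/\sqrt T\rceil$ and $s_j=32\cdot2^\ell4^j$ for $0\le j\le\ell$. Thus $s_\ell=32T$. For $1\le t\le T$, let $j(t)$ be the largest $j$ such that $8^j$ divides $t$.

Generate each of the following variables as a nondecreasing function of its own uniform regressor:

- $S_0$, uniform on $\{0,\dots,K-1\}$;
- $\xi_{t,1},\dots,\xi_{t,k-1}$, uniform on $\{0,\dots,L-1\}$;
- $u_t$, uniform on $[0,1]$;
- $\zeta_t$, uniform on $\{0,\dots,s_{j(t)}-1\}$.

The *cell* visited at time $t$ is

$$C_t=(t,\,S_{t-1},\,\lfloor\xi_{t,1}/2\rfloor,\,\xi_{t,2},\dots,\xi_{t,k-1}).$$

For a $\{0,1\}$-valued function $\theta$ on cells, define

$$W_t=S_{t-1}+\sum_{i=1}^{k-1}\xi_{t,i}+\tfrac12(-1)^{\xi_{t,1}}\theta(C_t),\qquad S_t=R_t(W_t)+\zeta_t.$$

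Here $R_t(w)=s\lfloor w/s+u_t\rfloor$, with $s=s_{j(t)}$, is a dithered quantizer (see Gray and Stockham, 1993).

Raising one of the $k$ integer arguments of $W_t$ by one raises the linear part by one and lowers the last term by at most one. So $W_t$ is nondecreasing in these arguments, and it extends monotonically to real arguments. Rounding and adding $\zeta_t$ are nondecreasing bivariate aggregators. Any unused regressors are attached by aggregators that ignore them.

*The law of $S_t$ does not depend on $\theta$.* For $y\in s\mathbb Z$,

$$P\{R_t(w)=y\}=(1-|w-y|/s)_+ .$$

This is affine in $w$ between consecutive integers. Given the past and $C_t$, the variable $W_t$ is uniform on some pair $\{i,i+1\}$ if $\theta(C_t)=0$, and equals $i+1/2$ if $\theta(C_t)=1$. The law of $R_t(W_t)$ is the same in both cases.

I may therefore take $\theta=0$ in computing the law of $S_t$. Adding an independent integer variable does not increase the largest point probability. Neither does the step from $W_t$ to $S_t$, since $s^{-1}\sum_{w\in\mathbb Z}(1-|w-y|/s)_+=1$. Hence

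$$\max_iP(S_t=i)\le1/K. \tag{4}$$

The centered increments are martingale differences, and $\sum_ts_{j(t)}^2\le\sum_j8^{\ell-j}s_j^2\le2048T^2$. Thus

$$\mathrm{Var}(S_T)\le C(K^2+TL^2+T^2)\le CK^2. \tag{5}$$

*Choice of $\Theta$.* Only finitely many cells have positive probability. Set $\theta=0$ on the others. The cell probabilities do not depend on $\theta$, sum to $T$, and are at most $2/(KL^{k-1})$ by (4). Define

$$\rho(\theta,\theta')=\sum_tP\{\theta(C_t)\ne\theta'(C_t)\}.$$

For fixed $\theta$ and uniformly random $\theta'$, this has mean $T/2$. By Hoeffding's inequality, it is below $T/4$ with probability at most $\exp(-TKL^{k-1}/16)$. A maximal set $\Theta$ with pairwise $\rho\ge T/4$ therefore has $\log|\Theta|\ge TKL^{k-1}/16$, which implies the stated bound.

*Coupling.* Run the recursion for distinct $\theta,\theta'\in\Theta$ on the same regressors. Mark the second run with primes, and let $\Delta_t=S_t-S_t'$. Then

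$$W_t-W_t'=\Delta_{t-1}+\kappa_t,\qquad\kappa_t=\tfrac12(-1)^{\xi_{t,1}}\{\theta(C_t)-\theta'(C_t')\}.$$

Here $|\kappa_t|\le1/2$, and $\kappa_t$ has mean zero given the past.

The difference $R_t(w)-R_t(w')$ has mean $w-w'$. Its only possible values are $s\lfloor(w-w')/s\rfloor$ and $s\lceil(w-w')/s\rceil$. Consequently, for every $y\in s\mathbb Z$,

$$E|R_t(w)-R_t(w')-y|=|w-w'-y|,\qquad\mathrm{Var}\{R_t(w)-R_t(w')\}\le s|w-w'-y|. \tag{6}$$

Suppose that $t_*$ is a multiple of $8^j$, so that $\Delta_{t_*}\in s_j\mathbb Z$. Every rounding scale used strictly between $t_*$ and $t_*+8^j$ divides $s_j$. Apply (6) repeatedly with $y=\Delta_{t_*}$. Writing $E_*$ for expectation given the history up to $t_*$, this gives

$$\begin{aligned}E_*|\Delta_t-\Delta_{t_*}|&\le8^j/2,&&t_*\le t<t_*+8^j,\\ E_*|W_t-W_t'-\Delta_{t_*}|&\le8^j/2,&&t=t_*+8^j.\end{aligned} \tag{7}$$

*The two runs usually agree.* Fix $t<T$ and put $t_j=8^j\lfloor t/8^j\rfloor$. Then $t_0=t$ and $t_\ell=0$. If $\Delta_t\ne0$, there is a $j<\ell$ with $\Delta_{t_{j+1}}=0$ and $\Delta_{t_j}\ne0$. The latter implies $|\Delta_{t_j}|\ge s_j$. By (7) and Markov's inequality,

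$$P(\Delta_t\ne0)\le\sum_{j<\ell}\frac{8^{j+1}}{2s_j}=\frac18\sum_{j<\ell}2^{j-\ell}\le\frac18. \tag{8}$$

*First moment.* By (6) and conditional Jensen's inequality,

$$E|\Delta_t|=E|\Delta_{t-1}+\kappa_t|\ge E|\Delta_{t-1}|+E\{|\kappa_t|I(\Delta_{t-1}=0)\}.$$

When $\Delta_{t-1}=0$, both runs visit the same cell. Summing over $t$ and using (8),

$$E|\Delta_T|\ge\tfrac12\{\rho(\theta,\theta')-T/8\}\ge T/16. \tag{9}$$

*Second moment.* The process $\Delta_t$ is a martingale. At a time with $j(t)=j$, rounding adds expected variance at most $s_j8^j/2$, by (6) and (7) with $t_*=t-8^j$. There are at most $T/8^j$ such times. Therefore

$$E\Delta_T^2\le\frac T4+\frac T2\sum_js_j\le22T^2. \tag{10}$$

*Rescaling.* Let $\Pi$ be the projection onto $[-BK,BK]$, and set

$$a_\theta=\frac12+\frac{\Pi(S_T-ES_T)}{4BK}.$$

This nondecreasing transformation can be absorbed in the last aggregator. The $L_2$ bound follows from (10).

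By (5), the probability that either run is truncated is at most $C/B^2$. By (10) and the Cauchy–Schwarz inequality, that event contributes at most $CT/B$ to $E|\Delta_T|$. Choose $B$, depending only on $k$, so that this is at most $T/32$. Then (9) gives $\|a_\theta-a_{\theta'}\|_1\ge T/(128BK)$. □

**Proof of Theorem 2**

The upper bound is Lemma 2. For the lower bound, take the largest $T$ allowed in Lemma 3, so that $T\ge cd$. With $c_0$ the constant in its $L_1$ bound, put $K=\lfloor c_0T/(3\varepsilon)\rfloor$. This is at least $T$ when $\varepsilon\le c_0/3$. The functions $a_\theta$ are then at least $3\varepsilon$ apart, so $\mathcal N(\varepsilon)\ge|\Theta|$. □

**Lemma 4** *Under Assumption A, let $\mathcal F$ be a finite class of at least two $[0,1]$-valued functions. The estimator (1) satisfies*

$$E\|\hat a-a\|_P\le3\min_{f\in\mathcal F}\|f-a\|_P+6\sqrt{\log|\mathcal F|/n}.$$

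*Proof:* Let $f^*$ attain the minimum, with value $\eta$. Let $Z$ be the largest absolute deviation of the averages in (1) from their expectations. There are at most $|\mathcal F|^3$ averages of variables in $[-1,1]$, so Hoeffding's maximal inequality gives $EZ\le\{2\log(2|\mathcal F|^3)/n\}^{1/2}$.

The population criterion is at most $\eta$ at $f^*$, and hence at most $\eta+2Z$ at $\hat a$. With $\varsigma=\mathrm{sign}(\hat a-f^*)$,

$$\|\hat a-f^*\|_P=\int(a-f^*)\varsigma\,dP-\int(a-\hat a)\varsigma\,dP\le2\eta+2Z.$$

The triangle inequality completes the proof. □

**Proof of Theorem 3**

The loss never exceeds one, and $\|\cdot\|_P\le\Lambda\|\cdot\|_1$. Lemmas 2 and 4 give

$$E\|\hat a-a\|_P\le48\Lambda\varepsilon+C\{d^{(k+3)/2}\varepsilon^{-k}/n\}^{1/2}.$$

Substituting for $\varepsilon$ proves (i).

For (ii), use Lemma 3 with the largest admissible $T$ and

$$K=\big\lceil AT\max\{1,(n/T^{(k+3)/2})^{1/(k+2)}\}\big\rceil,$$

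where $A\ge1$ is a constant. All success probabilities lie in $[1/4,3/4]$. The Kullback–Leibler divergence between any two sample laws is therefore at most

$$\beta=\tfrac{16}3n\max_{\theta,\theta'}\|a_\theta-a_{\theta'}\|_2^2\le Cn(T/K)^2.$$

For $A$ sufficiently large, depending only on $k$, $\beta+\log2\le\frac12\log|\Theta|$. By Fano's inequality (Tsybakov, 2009, chapter 2), any rule for selecting $\theta$ has maximal error probability at least $1-(\beta+\log2)/\log|\Theta|\ge1/2$. Apply this to the rule that selects the $a_\theta$ nearest to $\tilde a$. The maximal risk is at least $cT/K$, which proves (ii). □

**Proof of Theorem 4**

Let $e_v=E\|\hat G_v-G_v\|_1$ at nonleaf nodes and $e_v=0$ at leaves. Fix a nonleaf node $v$ and condition on the subsamples for greater depths. This fixes the label functions of its children.

Independently for each child $c$, take uniform $Z_c,Z_c'$ that are conditionally i.i.d. given the label of $c$. If $c$ is not a leaf, then

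$$E|G_c(Z_c)-G_c(Z_c')|\le2\|\hat G_c-G_c\|_1+1/K.$$

If $c$ is a leaf, the bound is $1/K$, because $G_c$ is monotone.

Let $\bar G_v$ be the conditional mean of $Y$ given the children's labels. It is also the conditional mean of $G_v$. Apply Jensen's inequality, switch one block at a time, and use Theorem 1(ii) to obtain

$$\|\bar G_v-G_v\|_1\le E|G_v\{(Z_c)_c\}-G_v\{(Z_c')_c\}|\le\sum_cE|G_c(Z_c)-G_c(Z_c')|.$$

A combination of child labels with probability $\pi>0$ receives a binomial number $N$ of observations. The expected absolute error of its average is at most $E(1+N)^{-1/2}\le(n'\pi)^{-1/2}$. Weighting by $\pi$ and summing over at most $K^k$ combinations gives $E\|\hat G_v-\bar G_v\|_1\le(K^k/n')^{1/2}$. Hence

$$e_v\le2\sum_ce_c+k/K+(K^k/n')^{1/2}.$$

Iteration yields $e_{\rm root}\le C(D/n)^{1/(k+2)}\sum_{v\text{ nonleaf}}2^{\mathrm{depth}(v)}$, which proves the bound. Each observation is labeled at most once per node, and each table has at most $K^k\le Cn$ entries. This gives the operation count.

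For the statistical query version, estimate each cell mean by a ratio of two answers, truncated to $[0,1]$. If $\pi\ge2\tau$, the error is at most $4\tau/\pi$. Otherwise its contribution to the $L_1$ error is at most $2\tau$. So $4K^k\tau$ replaces $(K^k/n')^{1/2}$ in the recursion. □

**Lemma 5** *Fix an integer $r\ge1$ and put $N=\lfloor\sqrt T\rfloor$. For all sufficiently large integers $T$, there are frequencies*

$$\omega_t\in[e^{(T-t)/N},\,2e^{(T-t)/N}],\qquad t=1,\dots,T,$$

*with the following property. Let $V_1,\dots,V_T$ be independent and uniform modulo $2\pi$, and define*

$$H_0=0,\qquad U_t=V_t+\omega_tH_{t-1},\qquad H_t=H_{t-1}+\omega_t^{-1}\sin U_t. \tag{11}$$

*For $t>T/2$, the squared Fourier coefficients of $e^{iU_t}$ on characters involving at most $r+1$ of the $V_s$ sum to at most $T^{-r-2}$.*

*Proof:* I use the following facts about Bessel functions, for real $z$ and integer $h$ (Watson, 1944):

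$$e^{iz\sin u}=\sum_hJ_h(z)e^{ihu},\qquad\sum_hJ_h(z)^2=1,\qquad|J_h(z)|\le\frac{(|z|/2)^{|h|}}{|h|!}.$$

Also, $J_0(z)^2\le\exp\{-c\min(z^2,1)\}$ for an absolute $c>0$. This holds because $J_0(z)=1-z^2/4+O(z^4)$, $|J_0(z)|<1$ for $z\ne0$, and $J_0$ vanishes at infinity.

*The spectrum as a Markov chain.* For any real $\Omega$,

$$e^{i\Omega H_s}=\sum_hJ_h(\Omega/\omega_s)\,e^{ihV_s}\,e^{i(\Omega+h\omega_s)H_{s-1}}.$$

Start from $e^{iU_t}=e^{iV_t}e^{i\omega_tH_{t-1}}$ and iterate. The squared coefficient of $\exp\{i(V_t+\sum_{s<t}h_sV_s)\}$ is then the probability of $(h_{t-1},\dots,h_1)$ under the following backward chain. Begin with $\Omega=\omega_t$. At time $s$, put $z_s=\Omega/\omega_s$, draw $h_s=h$ with probability $J_h(z_s)^2$, and add $h_s\omega_s$ to $\Omega$.

Call $h_s\ne0$ a *jump*. I must bound the probability of at most $r$ jumps.

*Choice of frequencies.* Put $M=\lceil\log^2T\rceil$, $B=43^rM$ and $w_0=1$. For $q=0,\dots,r$, define

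$$\delta_q=\frac{(3Bw_q)^{-r}}{8(r+1)},\qquad w_{q+1}=w_q+\lceil M/\delta_q^2\rceil.$$

For fixed $r$, $w_{r+1}$ is bounded by a power of $\log T$. Hence $w_{r+1}\le N<T/2$ for large $T$.

Choose $\omega_1,\omega_2,\dots$ in turn so that, for every $q\le r$,

$$\Big|\omega_t+\sum_{s\ge1:\ 0<t-s<w_q}h_s\omega_s\Big|\ge\delta_q\omega_t \tag{12}$$

whenever the integers $h_s$ satisfy $|h_s|\le B$ and at most $r$ of them are nonzero. For each $q$ there are at most $(3Bw_q)^r$ such vectors. Each excludes a set of values of $\omega_t$ of length at most $4\delta_qe^{(T-t)/N}$. Together they exclude at most half of the permitted interval, so the choice is possible.

*Few jumps are unlikely.* Fix $t>T/2$. In the window $t-N\le s<t$, the ratio $\omega_s/\omega_t$ lies in $[1/2,6]$. Call a jump *long* if $|h_s|>M+e|z_s|$. For such $h$, $|J_h(z_s)|\le2^{-|h|}$. A long jump therefore occurs in the window with probability at most $N4^{-M}$.

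Write $y=|\Omega|/\omega_t$, which starts at one. A jump in the window that is not long has size at most $M+6y$, and changes $y$ to at most $37y+6M$. After $j$ such jumps, $y\le43^jM$. So if there are at most $r$ jumps and none in the window is long, all jumps in the window have size at most $B$.

In that event, one of the $r+1$ disjoint stretches

$$I_q=\{s:w_q\le t-s<w_{q+1}\},\qquad q=0,\dots,r,$$

contains no jump. By (12), the chain enters that stretch with $|\Omega|\ge\delta_q\omega_t$. Given any such entry value, the probability of no jump in $I_q$ is

$$\prod_{s\in I_q}J_0(\Omega/\omega_s)^2\le\exp(-c|I_q|\delta_q^2/36)\le e^{-cM/36}.$$

The total probability is at most $N4^{-M}+(r+1)e^{-cM/36}$. For large $T$ this is below $T^{-r-2}$. □

**Proof of Theorem 5**

For each part I construct a reference regression function $a_0$, a randomly indexed family $a_\nu$ in the class, and functions $\varsigma_\nu$ with $|\varsigma_\nu|\le1$. They will satisfy $\langle a_\nu-a_0,\varsigma_\nu\rangle\ge1/(32d)$ and, for large $d$ and every square integrable $\psi$,

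$$E_\nu\langle\psi,a_\nu-a_0\rangle^2+E_\nu\langle\psi,\varsigma_\nu\rangle^2\le d^{-4p}\|\psi\|_2^2. \tag{13}$$

*These properties suffice.* Answer each query with its expectation under $a_0$ when that answer is valid, and truthfully otherwise. Fix the estimator's internal randomness, and consider the run in which it always receives the answers for $a_0$. The queries in this run and its output $\tilde a_0$ do not depend on $\nu$. Truncating the output to $[0,1]$ can only reduce its error.

For a query $\phi$, the expectations under $a_\nu$ and $a_0$ differ by $\langle\psi,a_\nu-a_0\rangle$, where $\psi=\phi(\cdot,1)-\phi(\cdot,0)$ and $\|\psi\|_2\le2$. By (13) and Chebyshev's inequality, the probability over $\nu$ that some answer is invalid is at most $4d^{-p}$. Similarly, $\langle\tilde a_0-a_0,\varsigma_\nu\rangle\le1/(160d)$ except with probability $160^2d^{2-4p}$. Outside these events the actual output is $\tilde a_0$, and

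$$\|\tilde a_0-a_\nu\|_1\ge\langle a_\nu-\tilde a_0,\varsigma_\nu\rangle\ge\frac1{32d}-\frac1{160d}=\frac1{40d}.$$

Averaging over the internal randomness yields the required $\nu$.

*Construction for (i).* Put $T=\lfloor\sqrt d\rfloor$ and take the frequencies of Lemma 5 with $r=10p$. Divide the first $T^2$ regressors into $T$ consecutive blocks $x_{t,1},\dots,x_{t,T}$, and ignore the rest. Let $\nu$ be uniform on $[T]^T$.

Starting from $g=0$, read the regressors in order. On reading $x_{t,l}$, add $2\pi x_{t,l}/\omega_t$ to $g$. If $l=\nu_t$, then also apply

$$g\mapsto g+\omega_t^{-1}\sin(\omega_tg).$$

These operations are analytic and nondecreasing, and they preserve $g\ge0$. The final state is at most $2\pi T^2+T\le8d$. Let $a_\nu$ be the final state divided by $8d$, and let $a_0$ be the same function without the sine steps.

Let $A_{t,l}$ be the sum of the linear increments up to and including position $(t,l)$, and put $V_{t,l}=\omega_tA_{t,l}$ modulo $2\pi$. Given the earlier regressors, $V_{t,l}$ is uniform. The $V_{t,l}$ are therefore independent and uniform.

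The accumulated sine increments follow (11) with $V_t=V_{t,\nu_t}$. Thus $a_\nu-a_0=H_T/(8d)$, where $H_T=\sum_t\omega_t^{-1}\sin U_t$. The $U_t$ are also independent and uniform modulo $2\pi$. With $\varsigma_\nu=\sin U_T$,

$$\langle a_\nu-a_0,\varsigma_\nu\rangle=\frac1{16d\omega_T}\ge\frac1{32d}.$$

For $t>T/2$, split $e^{iU_t}$ into characters involving at most $r+1$ variables and the remainder. By Lemma 5, the squared inner product of $\psi$ with the first part is at most $T^{-r-2}\|\psi\|_2^2$.

By the Cauchy–Schwarz inequality, the squared inner product with the remainder is at most the sum of the squared coefficients of $\psi$ on characters that involve at least $r+2$ variables, all selected by $\nu$. Any given character in at least $r+2$ of the $V_{t,l}$ is selected with probability at most $T^{-r-2}$. Bessel's inequality now gives

$$E_\nu\langle\psi,\sin U_t\rangle^2\le4T^{-r-2}\|\psi\|_2^2,\qquad t>T/2.$$

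All the weights $\omega_t^{-1}$ are at most one, and those with $t\le T/2$ are at most $e^{-\sqrt T/2}$. By Minkowski's inequality, $E_\nu\langle\psi,H_T\rangle^2\le4T^{-r}\|\psi\|_2^2$ for large $T$. Since $r=10p$, (13) follows.

*Construction for (ii).* Let $\nu$ be a uniformly chosen nonempty proper subset of $\{1,\dots,d\}$, and put

$$\varsigma_\nu(x)=\sin\Big(2\pi\sum_{j\in\nu}x_j\Big),\qquad a_0(x)=\frac1{2d}\sum_jx_j,\qquad a_\nu=a_0+\frac{\varsigma_\nu}{4\pi d}.$$

The function $a_\nu$ takes values in $[0,1]$. It is a nondecreasing function of the sums over $\nu$ and over its complement, each of which is computed by a balanced binary tree. The $\varsigma_\nu$ are orthogonal with squared norm $1/2$. Hence $\langle a_\nu-a_0,\varsigma_\nu\rangle=1/(8\pi d)\ge1/(32d)$, and $E_\nu\langle\psi,\varsigma_\nu\rangle^2\le\|\psi\|_2^2/(2^d-2)$ by Bessel's inequality. This gives (13). □

**Proof of Theorem 6**

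Let $\mathcal F$ consist of the outputs of all trees with labels in $[K]$ at every node, leaf labels $i_K(x_j)$ and unrestricted tables. Then $\log|\mathcal F|\le dK^k\log K+2d\log(4d)$.

Truncate the root aggregator of $a$ to $[0,1]$, which leaves $a$ unchanged. Replace each $x_j$ by $i_K(x_j)/K$, at a uniform cost of at most $d\Gamma/K$. Every index now has finite range.

Visit the nodes that are neither leaves nor the root, parents before children. At $v$, let $Q$ be the quantile function of $g_v(X_v)$. Round $g_v$ up to the nearest of $Q(1/K),\dots,Q(1)$, using $Q(1)$ for any larger values. This rounding is nondecreasing.

Just before the visit, the current function has the form $F\{g_v(x_v),x_{-v}\}$, where $F$ takes values in $[0,1]$ and is monotone in its first argument. The rounded value of $Q(y)$ lies between $Q(y)$ and $Q\{i_K(y)/K\}$. For each fixed $x_{-v}$, (2) therefore bounds the mean absolute change, under the law of $X_v$, by $1/K$. By Assumption E, the change in $\|\cdot\|_P$ is at most $\Lambda/K$.

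Finally, round the output to the grid. The result belongs to $\mathcal F$ and is within $d(\Lambda+\Gamma)/K$ of $a$. Choose

$$K=\big\lceil\{(\Lambda+\Gamma)^2dn/\log(2n)\}^{1/(k+2)}\big\rceil.$$

If the expression in braces in the theorem exceeds one, the bound is trivial. Otherwise $d\le K\le3n$, so $\log|\mathcal F|\le CdK^k\log(2n)$, and Lemma 4 gives the result. □
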